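\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\left\Vert #1\right\Vert}
\newcommand{\TV}[1]{\nrm{#1}_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\tavg}{t_{\mathrm{avg}}}

\title{Which Markov chains inherit the uniform laws\\
of independent samples, and at what cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a stationary Markov chain inherits the uniform laws of an iid
sample, and how many steps it spends per independent observation. The answer is
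$\tau$, the larger of its relaxation time and its average mixing time.
If $\tau<\infty$, then for any countable function class, any concave bound on the
expected supremum of the centered iid sums that grows at least like the fourth
root of the sample size carries over to the chain, with effective sample size
$n/\tau$ and the loss of a universal constant. For bounded classes this gives a
uniform Chernoff bound. These bounds need no entropy condition, reversibility or
uniform ergodicity, and they hold for hidden Markov chains.
Conversely, for every stationary chain, the comparison fails for some finite
class of sets if $\tau$ is replaced by a sufficiently small multiple of itself.
Finally, a stationary chain preserves all countable Donsker classes if and only
if $\tau<\infty$. In particular, every stationary reversible geometrically
ergodic chain does so.
\end{abstract}

\section{Introduction}

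\subsection{Background}

Let $(X_i)_{i\in\mathbb Z}$ be a stationary Markov chain on a standard Borel
space $\Omega$, with kernel $P$ and marginal $\pi$. Put
$\hat\pi_n=\frac1n\sum_{i=1}^n\delta_{X_i}$. For a countable class $\F$ of
integrable functions, define
\[
\nrm{\hat\pi_n-\pi}_\F=\sup_{f\in\F}|\hat\pi_n(f)-\pi(f)|,
\qquad
e_n(\F)=\E\nrm{\hat\pi_n-\pi}_\F .
\]
Let $r_n(\F)$ denote the same expectation for an iid sample $Z_1,\dots,Z_n$ from
$\pi$. Sets are identified with their indicators, and $C$ denotes a universal
constant whose value may change from one occurrence to the next.

Kontorovich and Weiss \cite{KW} bounded $\nrm{\hat\pi_n-\pi}_\F$ for two classes
on $\Omega=\N$, the singletons and all subsets. They assumed that
\begin{equation}\label{eq:G}
\sup_x\TV{P^t(x,\cdot)-\pi}\le G\theta^t,\qquad t\ge0,
\end{equation}
for some $G\ge1$ and $\theta<1$. Their argument has two parts. A concentration
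inequality, valid for every bounded class, reduces the problem to estimating
$e_n(\F)$. That expectation is then estimated by summing over the states, which
is possible because of the special form of the two classes.

This leaves two questions. Can $e_n(\F)$ be controlled for an arbitrary class by
the quantities $r_k(\F)$, about which so much is known? If so, what property of
the chain is needed in place of (\ref{eq:G})?

Two parameters turn out to decide both. Let $L^2_0$ be the space of centered
functions in $L^2(\pi)$, and define the \emph{relaxation time}
\[
\trel=\max\bigl\{1,\ \nrm{(I-P)^{-1}}_{L^2_0\to L^2_0}\bigr\},
\]
which is infinite if $I-P$ is not invertible on $L_0^2$. For a reversible chain,
the norm is the reciprocal of the spectral gap. Next, for $T\in\N$ let $\zeta_T$
be a geometric variable on $\{1,2,\dots\}$ with mean $T$, independent of the
chain, and let $R_T=\E P^{\zeta_T}$. Define the \emph{average mixing time} by
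\[
\beta(T)=\int\TV{R_T(x,\cdot)-\pi}\,\pi(dx),
\qquad
\tavg=\min\{T\in\N:\beta(T)\le1/4\},
\]
with $\min\emptyset=\infty$. Our results are stated in terms of
\[
\tau=\max\{\trel,\tavg\}.
\]

Under (\ref{eq:G}) we have $\tau\le C\log(2G)/(1-\theta)$, as shown in
Section~\ref{sec:prelim}. Finiteness of $\tau$ is weaker than (\ref{eq:G}): it
holds, for instance, for the simple random walk on $\N$ with a drift towards the
origin. Neither term in $\tau$ controls the other. The walk on an $N$-vertex
expander of bounded degree has $\trel=O(1)$ and $\tavg\asymp\log N$. A two-state
chain with a rare state that is slow to leave has $\tavg=1$ and large $\trel$.

\subsection{Main results}

\paragraph{Comparison and uniform Chernoff bound.}
Call a concave function $\varphi:[0,\infty)\to[0,\infty)$ an \emph{iid bound} for
$\F$ if
\begin{equation}\label{eq:phi}
k\,r_k(\F)\le\varphi(k)\quad(k\in\N),
\qquad
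\varphi(\delta s)\le\delta^{1/4}\varphi(s)\quad(0\le\delta\le1,\ s\ge0).
\end{equation}
Examples of the admissible shapes are $\varphi(s)=Bs^a$ with $1/4\le a\le1$, and
sums and minima of such functions.

\begin{theorem}\label{thm:main}
Let $X$ be a stationary Markov chain with $\tau<\infty$, and let $\varphi$ be an
iid bound for a countable class $\F$. Put
$\Lambda_n=C\,\frac{\tau}{n}\,\varphi\!\left(\frac n\tau\right)$. Then, for all
$n\in\N$:
\begin{itemize}
\item[(a)] $e_n(\F)\le\Lambda_n$;
\item[(b)] if the functions in $\F$ take values in $[0,1]$, then
\[
\P\bigl(\nrm{\hat\pi_n-\pi}_\F>\Lambda_n+\eps\bigr)
\le2\exp\Bigl(-\frac{n\eps^2}{C\tau}\Bigr),\qquad\eps>0.
\]
\end{itemize}
The same holds for a stationary hidden Markov chain. In that case $\pi$ is the
marginal law of the observations and $\tau$ refers to the underlying chain.
\end{theorem}

For all subsets of $\N$ (equivalently, all finite subsets), one may take
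$\varphi(s)=\sum_y\min\{s\pi_y,\sqrt{s\pi_y}\}$. This extends the uniform
Chernoff bound of \cite{KW} to all chains with $\tau<\infty$, with
\[
\Lambda_n=C\sum_y\min\bigl\{\pi_y,\sqrt{\tau\pi_y/n}\bigr\}.
\]
For a class of VC dimension $d\ge1$, the classical bound $r_k\le C\sqrt{d/k}$
gives $\Lambda_n=C\sqrt{d\tau/n}$, with no logarithmic factor. Half-lines then
give a Dvoretzky--Kiefer--Wolfowitz inequality for the empirical distribution
function of any real observable.

\paragraph{Optimality for every chain.}
Put $D_m(\F)=\max_{k\le m}\sqrt k\,r_k(\F)$ and $D_\infty=\sup_mD_m$. If
$\sqrt k\,r_k$ is nondecreasing up to a constant factor, then $D_m/\sqrt m$ is of
the order of $r_m$, the error of $m$ independent observations. By the triangle
inequality, $D_m\cdot(\sqrt s+s/\sqrt m)$ is an iid bound, and so is
$D_\infty\sqrt s$ when $D_\infty<\infty$. Theorem~\ref{thm:main} therefore gives
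a universal constant $C_*$ such that
\begin{equation}\label{eq:eff}
e_n(\F)\le C_*\frac{D_m(\F)}{\sqrt m}\quad\text{for }n\ge m\tau,
\qquad\qquad
e_n(\F)\le C_*\sqrt{\frac\tau n}\,D_\infty(\F).
\end{equation}
In this sense $m\tau$ steps are worth $m$ independent observations. No chain does
substantially better.

\begin{theorem}\label{thm:conv}
Let $X$ be any stationary Markov chain, and let $A\ge1$ and $T\in\N$.
\begin{itemize}
\item[(a)] If $e_n(\cC)\le A\,D_m(\cC)/\sqrt m$ for all finite classes of sets
$\cC$, all $m$ and all $n\ge mT$, then $\tau\le CA^2\log(2A)\,T$.
\item[(b)] If $e_n(\cC)\le\sqrt{T/n}\,D_\infty(\cC)$ for all finite classes of
sets $\cC$ and all $n$, then $\tau\le CT\log(2T)$.
\end{itemize}
\end{theorem}

Taking $A=C_*$ in (a), we see that the least number of steps per observation for
which the first bound in (\ref{eq:eff}) holds is within universal factors of
$\tau$, for each individual chain. We do not know whether the logarithm in (b) is
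needed.

\paragraph{Donsker classes.}
A class $\F\subseteq L^2(\pi)$ is \emph{Donsker for the chain} if
$\sqrt n(\hat\pi_n-\pi)$ converges weakly in $\ell^\infty(\F)$ to a tight
centered Gaussian process. It is \emph{$\pi$-Donsker} if this holds for iid
samples.

\begin{theorem}\label{thm:donsker}
For a stationary Markov chain, the following are equivalent.
\begin{itemize}
\item[(a)] Every countable $\pi$-Donsker class is Donsker for the chain.
\item[(b)] $\tau<\infty$.
\item[(c)] Every single $f\in L^2(\pi)$ obeys the central limit theorem (possibly
with variance zero), and for some $k\ge1$ the law of $(X_0,X_k)$ is not singular
with respect to $\pi\otimes\pi$.
\end{itemize}
If all these laws are singular, there is a countable $\pi$-Donsker class of sets
$\cC$ with $e_n(\cC)\ge1/2$ for every $n$.
\end{theorem}

The non-singularity condition is automatic on a countable state space. There,
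the scalar central limit theorem for all of $L^2(\pi)$ implies the uniform one
for all countable Donsker classes.

On a general space, suppose that the chain is reversible and geometrically
ergodic in the usual sense, where $G$ in (\ref{eq:G}) may depend on $x$. Then it
has a spectral gap \cite[Theorem 2.1]{RR97}, and $\beta(T)\to0$ by dominated
convergence. Hence it preserves every countable Donsker class. A spectral gap
alone does not suffice. Infinitely many independent copies of a stationary
Gaussian AR(1) process with coefficient $1/2$ form a reversible chain with a gap,
and the last assertion of Theorem~\ref{thm:donsker} applies to it.

\subsection{Related work}

Paulin \cite{Pau} sharpened the concentration step of \cite{KW} to a linear
dependence on the worst-case mixing time. Dedecker and Gou\"ezel \cite{DG}
extended that step to geometrically ergodic chains, and explicit constants were
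given in \cite{Hav}. Jerison \cite{Jer} proved a data-dependent
Dvoretzky--Kiefer--Wolfowitz inequality for regenerative chains.

For the expectation and for uniform central limit theorems, there are three main
approaches. Regeneration \cite{Lev,Chen,Ada,BP} reduces the problem to a class of
sums over random blocks, which must then be analyzed. Chaining under mixing
conditions \cite{AY,DMR,DDT,DM,SM} requires entropy bounds for $\F$. Coupling
with independent blocks \cite{Yu} applies to any bounded class, but the usual
union bound over the blocks forces their length to grow with $n$. Qualitative
laws of large numbers are known to transfer for Glivenko--Cantelli classes under
absolute regularity \cite{ND}, and for VC classes under ergodicity \cite{AN}.
We are not aware of a published necessary and sufficient condition on the chain
for the transfer of all Donsker classes, or of a comparison whose cost is optimal
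for each chain.

For a single function, the role of $\trel$ is known: see Roberts and Rosenthal
\cite{RR08} for reversible chains and Chatterjee \cite{Cha} for nonreversible
ones. Mixing from a typical starting point is studied in \cite{WA}, and mixing at
a geometric time in \cite{PS}.

The proofs borrow several classical ideas. The doubling recursion of
Section~\ref{sec:main} follows Ibragimov's variance estimate \cite{Ibr}, with the
variance replaced by a version of Pisier's central limit norm \cite{Pis}. The
weight in Lemma~\ref{lem:w} comes from the Schur test. Lemma~\ref{lem:clique}
uses a last-exit decomposition from potential theory. The proof of
Lemma~\ref{lem:conc} is the stopped martingale argument of \cite{DG}.

\section{Methods and proofs}

\subsection{Preliminaries}\label{sec:prelim}

We write $\pi^2=\pi\otimes\pi$ and $\Pi(x,\cdot)=\pi$, and we normalize total
variation as $\TV{\cdot}=\frac12\nrm\cdot_1$. Let $\mu_T$ be the law of
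$(X_0,X_{\zeta_T})$, and put
\[
\kappa(T)=\nrm{R_T-\Pi}_{L^2(\pi)\to L^2(\pi)},
\qquad
q(T,M)=(\mu_T\wedge M\pi^2)(\Omega^2).
\]
Thus $q(T,1)=1-\beta(T)$. We write $N_n(E)=n\hat\pi_n(E)$.

\paragraph{Geometric times.}
With $p=1/T$, we have
\[
R_T=pP(I-(1-p)P)^{-1},\qquad I-R_T=(I-P)(I-(1-p)P)^{-1}.
\]
The identity $R_T(I-P)=pP(I-R_T)$ and the bound $\nrm{(I-(1-p)P)^{-1}}\le T$
now give
\begin{equation}\label{eq:kappa}
\kappa(T)\le2\trel/T,
\qquad\text{and}\qquad
\kappa(T)\le1/2\ \Longrightarrow\ \trel\le2T.
\end{equation}
Also, if $\sigma\ge0$ is an integer-valued variable independent of $\zeta_T$, then
\begin{equation}\label{eq:shift}
\TV{\mathcal L(\zeta_T+\sigma)-\mathcal L(\zeta_T)}\le\E\sigma/T.
\end{equation}

\paragraph{Uniformly ergodic chains.}
Suppose that $\sup_x\TV{P^t(x,\cdot)-\pi}\le1/16$. Interpolation between $L^1$
and $L^\infty$ gives $\nrm{P^t-\Pi}_{L^2\to L^2}\le1/2$, so $\trel\le2t$. By
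(\ref{eq:shift}), $\tavg\le8t$. This proves the bound on $\tau$ under
(\ref{eq:G}).

\paragraph{Hidden Markov chains.}
Suppose that the $Y_i$ are drawn independently from $B(X_i,\cdot)$, given $X$.
The pairs $(X_i,Y_i)$ form a stationary Markov chain, whose $k$-step kernel
applies $P^k$ and then $B$. This chain has the same $\beta(T)$ as $X$, and its
$\kappa(T)$ is no larger. By (\ref{eq:kappa}), its $\tau$ is at most ten times
that of $X$. Since $\tau\varphi(n/\tau)$ is nondecreasing in $\tau$, it suffices
to prove Theorem~\ref{thm:main} for Markov chains.

\subsection{Weighted contraction}

We first show that a component of bounded density, together with a finite
relaxation time, forces mixing from a typical point.

\begin{lemma}\label{lem:boost}
Suppose that $\trel<\infty$, $M\ge1$ and $q(T_0,M)\ge q>0$. Then, for
$0<\eps<1$,
\[
\beta(T)\le\eps\qquad\text{for all }T\ge C(q,\eps)\bigl(T_0+\trel\log(2M)\bigr),
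\]
where $C(q,\eps)$ depends only on $q$ and $\eps$.
\end{lemma}

\begin{proof}
Write $R_{T_0}=H+U$, where $H$ and $U$ are nonnegative kernels,
$H(x,\cdot)\le M\pi$ and $\pi H(\Omega)\ge q$. Let $T_1=\lceil4\trel\rceil$ and
$W=R_{T_1}^\ell$. By (\ref{eq:kappa}), $\nrm{W-\Pi}\le\eta:=2^{-\ell}$. Expand
according to the first occurrence of $H$:
\[
(R_{T_0}W)^k=(UW)^k+\sum_{j<k}(UW)^jHW(R_{T_0}W)^{k-1-j}.
\]
For each $x$, the measure $\delta_x(UW)^jH$ has mass at most $1$ and density at
most $M$. After $W$ is applied, it is within $\eta\sqrt M$ in $L^1$ of the
multiple of $\pi$ with the same mass. Therefore
\[
\int\TV{(R_{T_0}W)^k(x,\cdot)-\pi}\pi(dx)\le u_k+k\eta\sqrt M,
\qquad u_k:=\pi(UW)^k(\Omega).
\]
For $j\ge1$, the measure $\pi(UW)^{j-1}U$ has mass $u_j$ and density at most $1$.
Hence $\pi(UW)^j$ is within $\eta$ in $L^1$ of $u_j\pi$, and
$u_{j+1}\le(1-q)u_j+\eta$. Since $u_1\le1-q$, we get $u_k\le(1-q)^k+k\eta$.

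Choose $k=k(q,\eps)$, and then $\ell$ of order $\log(2M)$, so that
$(1-q)^k+2k\eta\sqrt M\le\eps/2$. We have $(R_{T_0}W)^k=\E P^\sigma$ for a random
time with $\E\sigma=k(T_0+\ell T_1)$. Applying $R_T$ does not increase the
distance to $\pi$, so (\ref{eq:shift}) gives $\beta(T)\le\eps/2+\E\sigma/T$.
\end{proof}

The next lemma takes the place of Markov contraction. It provides one weight for
which the chain contracts in both directions of time.

\begin{lemma}\label{lem:w}
If $\tau<\infty$, there are an integer $T\in[\tau,C\tau]$ and a function $w\ge1$
with $\nrm w_2\le2$ that have the following property. Put $Q=R_T$ and
$\nu_k(dx,dy)=\pi(dx)Q^k(x,dy)-\pi^2(dx,dy)$. Then, for all $k\ge1$ and
measurable $E$,
\[
\int_{E\times\Omega}\frac{w(y)}{w(x)}\,d|\nu_k|\le4^{-k}\pi(E),
\qquad
\int_{\Omega\times E}\frac{w(x)}{w(y)}\,d|\nu_k|\le4^{-k}\pi(E).
\]
\end{lemma}

\begin{proof}
Let $K$ be the nonnegative kernel $K(x,\cdot)=|Q(x,\cdot)-\pi|$. For $f,g\ge0$,
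the inequality $|\nu_1|\le\nu_1+2\pi^2$ gives
\[
\langle f,Kg\rangle\le\kappa(T)\nrm f_2\nrm g_2+2\pi(f)\pi(g).
\]
Take $\nrm f_2=\nrm g_2=1$ and cut both functions at a level $\lambda$. The
measure $|\nu_1|$ has mass $2\beta(T)$, and
$\pi(f\one_{f>\lambda})\le1/\lambda$, as for $g$. Consequently
\[
\nrm K_{L^2\to L^2}\le2\lambda^2\beta(T)+2\kappa(T)+4/\lambda .
\]
Set $\lambda=256$. By (\ref{eq:kappa}) and Lemma~\ref{lem:boost}, applied with
$T_0=\tavg$, $M=1$ and $q=3/4$, some $T\in[\tau,C\tau]$ makes the right-hand side
at most $1/16$.

Now put $w=\sum_{j\ge0}\bigl(4(K+K^*)\bigr)^j1$. Then $w\ge1$, $\nrm w_2\le2$,
and both $Kw$ and $K^*w$ are at most $w/4$. Finally, $Q^k-\Pi=(Q-\Pi)^k$, so
$|Q^k(x,\cdot)-\pi|\le K^k(x,\cdot)$. The claim follows by iteration.
\end{proof}

A maximal coupling makes disagreement unlikely, but the disagreement may be
concentrated on the states where $\F$ is large. The following coupling prevents
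this.

\begin{lemma}\label{lem:couple}
In the setting of Lemma~\ref{lem:w}, there is a coupling of
$(U,V)\sim\pi^2+\nu_k$ with $(U',V')\sim\pi^2$ such that each of the measures
\[
\P(U\in\cdot,\,U\ne U'),\quad\P(U'\in\cdot,\,U\ne U'),\quad
\P(V\in\cdot,\,V\ne V'),\quad\P(V'\in\cdot,\,V\ne V')
\]
is at most $2\cdot4^{-k}\pi$.
\end{lemma}

\begin{proof}
Put $\vartheta=4^{-k}$. On the common part of the two laws, let the pairs agree.
It remains to couple the positive and negative parts $\nu_k^+$ and $\nu_k^-$.
Write $\nu_k^\pm=a^\pm+b^\pm$, where $a^\pm$ is the restriction to
$\{w(y)\ge w(x)\}$. Denote marginals by the subscripts $1$ and $2$.
Lemma~\ref{lem:w} gives $a_1^\pm\le\vartheta\pi$ and $b_2^\pm\le\vartheta\pi$.
Since both marginals of $\nu_k$ vanish,
\[
|a_2^+-a_2^-|=|b_2^+-b_2^-|\le\vartheta\pi,
\qquad
|b_1^+-b_1^-|=|a_1^+-a_1^-|\le\vartheta\pi.
\]
Choose $\tilde a^\pm\le a^\pm$ with common second marginal $a_2^+\wedge a_2^-$,
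and couple them so that $V=V'$. Choose $\tilde b^\pm\le b^\pm$ with common first
marginal $b_1^+\wedge b_1^-$, and couple them so that $U=U'$. The two remainders
have equal mass, and we couple them arbitrarily.

On the event $U\ne U'$, the laws of $(U,V)$ and $(U',V')$ are dominated by
$a^\pm+(b^\pm-\tilde b^\pm)$. The first marginals of these measures are at most
$2\vartheta\pi$. The argument for $V$ is symmetric.
\end{proof}

\subsection{Proof of the comparison inequality}\label{sec:main}

We now prove Theorem~\ref{thm:main}(a). By monotone convergence we may assume
that $\F$ is finite. Put $v(x)=(f(x)-\pi(f))_{f\in\F}$, and let $\nrm\cdot$ be the
supremum norm. Fix $T$ and $Q$ as in Lemma~\ref{lem:w}. We first treat a
stationary chain $(\xi_j)$ with kernel $Q$.

\begin{lemma}\label{lem:double}
The sums $\Sigma_n=\sum_{j=1}^nv(\xi_j)$ satisfy
$\E\nrm{\Sigma_n}\le C_1\varphi(n)$, where $C_1$ is universal.
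\end{lemma}

\begin{proof}
For a random vector $V$, let $[V]_m$ be the expected norm of the sum of $m$
independent copies of $V$. Let $c_n$ be the least constant such that
\[
[\Sigma_n]_m\le c_n\varphi(mn)\qquad\text{for all }m.
\]
The triangle inequality gives $c_n\le n$. We show that $c_n$ is bounded.

For $n\ge16$, write $n=2\ell+g$ with $\log_2n\le g\le\log_2n+2$. Let $B_1$ and
$B_2$ be the sums of the first and last $\ell$ terms of $\Sigma_n$. The $g$
middle terms contribute at most $g\varphi(m)\le gn^{-1/4}\varphi(mn)$ to
$[\Sigma_n]_m$.

By the Markov property, we can represent $B_1=\Psi_1(U,\omega_1)$ and
$B_2=\Psi_2(V,\omega_2)$. Here $(U,V)=(\xi_\ell,\xi_{\ell+g+1})$, and
$\omega_1,\omega_2$ are independent of each other and of $(U,V)$. Take $(U',V')$
from Lemma~\ref{lem:couple} with $k=g+1$, independently of
$\omega_1,\omega_2$. Put $B_1'=\Psi_1(U',\omega_1)$ and
$B_2'=\Psi_2(V',\omega_2)$. These are independent copies of $\Sigma_\ell$, so
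\[
[B_1'+B_2']_m=[\Sigma_\ell]_{2m}\le c_\ell\varphi(mn).
\]

The difference $B_1-B_1'$ is centered and vanishes outside $J=\{U\ne U'\}$. With
an independent random sign $\epsilon$, symmetrization gives
\[
[B_1-B_1']_m\le2[\epsilon B_1\one_J]_m+2[\epsilon B_1'\one_J]_m .
\]
On $J$, the law of $B_1$ is at most $\delta$ times that of $\Sigma_\ell$, where
$\delta=4^{-g}\le n^{-2}$. Thus $B_1\one_J$ can be generated in two stages. First
keep a copy of $\Sigma_\ell$ with probability $\delta$, independently of its
value, and replace it by zero otherwise. Then set it to zero with a probability
that depends on its value. Deleting terms from a sum with independent random
signs cannot increase its expected norm. Hence, with
$N\sim\mathrm{Bin}(m,\delta)$,
\[
[\epsilon B_1\one_J]_m\le\E[\epsilon\Sigma_\ell]_N\le2\,\E[\Sigma_\ell]_N
\le2c_\ell\varphi(\delta m\ell)\le2c_\ell n^{-1/2}\varphi(mn).
\]
The last three steps use desymmetrization, concavity and (\ref{eq:phi}). The same
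bound holds for $B_1'$, and the argument applies equally to $B_2-B_2'$.
Altogether,
\[
c_n\le\bigl(1+16n^{-1/2}\bigr)c_\ell+(\log_2n+2)\,n^{-1/4},\qquad\ell\le n/2 .
\]
Iterate until the index falls below $16$. The index is at least halved at each
step, so both error terms have universally bounded sums. Hence
$\sup_nc_n\le C_1$. Taking $m=1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $S_n=\sum_{i=1}^nv(X_i)$ and $s(n)=\E\nrm{S_n}$. Mark each positive integer
independently with probability $1/T$, and let $\sigma_1<\sigma_2<\cdots$ be the
marked times. Then $\xi_j=X_{\sigma_j}$ is a stationary chain with kernel $Q$.
The event $\{\sigma_m\ge i\}$ is independent of the mark at $i$, so
$T\,\E[\Sigma_m\mid X]=\E[S_{\sigma_m}\mid X]$. Consequently
\begin{equation}\label{eq:wald}
\nrm{S_n}\le T\,\E\bigl[\nrm{\Sigma_m}\bigm|X\bigr]
+\E\bigl[\nrm{S_{\sigma_m}-S_n}\bigm|X\bigr].
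\end{equation}
We take $m=\lceil n/T\rceil$. Since $\sigma_m$ has mean $mT$ and variance at most
$mT^2$,
\begin{equation}\label{eq:overshoot}
\E|\sigma_m-n|\le2T\sqrt m .
\end{equation}

We prove by induction that $s(n)\le bT\varphi(n/T)$, where
$b=\max\{2^{21},4C_1\}$. For $n\le2^{21}T$, this follows from
$s(n)\le n\varphi(1)$ and concavity. For larger $n$, put
$\ell=\lfloor n/256\rfloor$, so that $\ell\ge2T\sqrt m$. Cut a sum of length $k$
into pieces of length at most $\ell$. The induction hypothesis and
(\ref{eq:phi}) give
\[
s(k)\le(1+k/\ell)\,bT\varphi(\ell/T)\le\tfrac14(1+k/\ell)\,bT\varphi(n/T).
\]
Now take expectations in (\ref{eq:wald}). By Lemma~\ref{lem:double} and
(\ref{eq:overshoot}),
\[
s(n)\le C_1T\varphi(m)+\E s(|\sigma_m-n|)\le(2C_1+b/2)\,T\varphi(n/T).
\]
This completes the induction. Since $\tau\le T\le C\tau$, the claim follows.
\end{proof}

\subsection{Proof of the uniform Chernoff bound}

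We prove Theorem~\ref{thm:main}(b), keeping the notation above. Again we may
assume that $\F$ is finite, and also that $\eps\le1$. For $n\le T$, the bound is
trivial if $C$ is large enough. So let $n>T$, in which case $m\le2n/T$.

The variable $\nrm{\Sigma_m}$ is a $1$-Lipschitz function of
$(\xi_1,\dots,\xi_m)$ for the Hamming metric. By Lemma~\ref{lem:conc} below and
Jensen's inequality, the variable $V=\E[\nrm{\Sigma_m}\mid X]$ satisfies
$\E e^{\lambda(V-\E V)}\le e^{C_2\lambda^2m}$ for all $\lambda$. Since
$\nrm v\le1$, the last term of (\ref{eq:wald}) is at most $2T\sqrt m$. Therefore
\[
\P\bigl(\nrm{S_n}>C_1T\varphi(m)+2T\sqrt m+Tu\bigr)\le\exp\bigl(-u^2/(4C_2m)\bigr),
\qquad u>0,
\]
and $C_1T\varphi(m)\le n\Lambda_n$. If $n\eps\ge4T\sqrt m$, take $u=n\eps/(2T)$ to
obtain the bound $\exp(-n\eps^2/(32C_2T))$. Otherwise $n\eps^2<32T$, and the
claimed bound exceeds $1$ if $C$ is large enough. \qed

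\subsection{Proof of optimality}

Single sets detect the relaxation time, even when their occupation counts are
controlled only in probability.

\begin{lemma}\label{lem:gap}
Let $L\ge1$. Suppose that, for all $n$ and all measurable $E$,
\[
\P\Bigl(|N_n(E)-n\pi(E)|>L\sqrt{n\pi(E)}\Bigr)\le10^{-5}.
\]
Then $\trel\le CL^2$.
\end{lemma}

\begin{proof}
Let $\pi(E)>0$ and $n=\lfloor L^2/\pi(E)\rfloor+1\le2L^2/\pi(E)$. The hypothesis
gives $\P(N_n(E)\ge1)\ge1/2$. Cover $\{1,\dots,n\}$ by intervals of length $T$.
By stationarity and the union bound,
\begin{equation}\label{eq:hit}
\P(N_T(E)\ge1)\ge\min\Bigl\{\frac12,\ \frac{T\pi(E)}{8L^2}\Bigr\},\qquad T\in\N.
\end{equation}

Next let $g\ge0$ and $E=\{R_Tg>\lambda\}$. Let $\sigma$ be the first time $k\ge0$
with $X_k\in E$. The variable $\zeta_T$ is memoryless and
$\P(\zeta_T\ge T)\ge1/e$, so
\[
\pi(g)=\E g(X_{\zeta_T})\ge\lambda\,\P(\sigma<\zeta_T)
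\ge\frac\lambda e\,\P(N_T(E)\ge1).
\]
Fix $f\in L_0^2$ with $\nrm f_2=1$. For $\lambda\ge3$, apply this to
$g=|f|\one_{|f|>\lambda}$. Then $e\pi(g)/\lambda\le e/9<1/2$, and (\ref{eq:hit})
yields
\[
\pi(|R_Tf|>2\lambda)\le\pi(R_Tg>\lambda)
\le\frac{8eL^2}{T\lambda}\,\pi\bigl(|f|\one_{|f|>\lambda}\bigr).
\]
Multiplying by $8\lambda$ and integrating over $\lambda\ge3$, we get
\begin{equation}\label{eq:L2L1}
\nrm{R_Tf}_2^2\le6\nrm{R_Tf}_1+64eL^2/T .
\end{equation}

It remains to bound $\nrm{R_Tf}_1$. Apply (\ref{eq:shift}) with a shift that is
uniform on $\{1,\dots,n\}$. For every $E$ and $n$, this gives
\[
\nrm{R_T\one_E-\pi(E)}_1\le\E|\hat\pi_n(E)-\pi(E)|+\frac nT
\le\eta:=10^{-5}+\frac L{\sqrt n}+\frac nT .
\]
Truncating $f$ to $[-a,a]$ changes it by at most $1/a$ in $L^1$. Writing the
truncated function as an integral of indicators gives
$\nrm{R_Tf}_1\le2a\eta+2/a$, and hence $\nrm{R_Tf}_1\le4\sqrt\eta$.

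Choose $n$, and then $T$, of order $L^2$, so that $\eta\le2.5\cdot10^{-5}$ and
$64eL^2/T\le0.13$. By (\ref{eq:L2L1}), $\kappa(T)\le1/2$. The claim follows from
(\ref{eq:kappa}).
\end{proof}

To detect the average mixing time we need a class of sets. Before the chain has
mixed, most points of a trajectory are pairwise linked by a relation that
independent points rarely satisfy. Our class consists of the cliques of this
relation.

\begin{lemma}\label{lem:clique}
Let $n\ge1$, $m\ge4$ and $M=5m^2$. Suppose that $q(2n,M)\le1/20$. Then there is a
finite class of sets $\cC$ with $e_n(\cC)\ge1/2$ for which the iid discrepancy
$V_k=\nrm{\sum_{i=1}^k(\delta_{Z_i}-\pi)}_\cC$ satisfies
\begin{equation}\label{eq:V}
\E(V_k-1)_+\le\frac{2k}m\quad(k\le m),
\qquad
\E V_k\le n\Bigl(k+\frac{k^2}{m^2}\Bigr)^{1/4}\quad(k\ge1).
\end{equation}
In particular, $D_m(\cC)\le3$. If $m\ge n^4$, then also $D_\infty(\cC)\le3$.
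\end{lemma}

\begin{proof}
Write $\mu=\mu_{2n}$, $\zeta=\zeta_{2n}$ and $p=1/(2n)$. By the Hahn
decomposition, there is a set $\Gamma\subseteq\Omega^2$ with $\mu\ge M\pi^2$ on
$\Gamma$ and $\mu\le M\pi^2$ outside it. Thus $\pi^2(\Gamma)\le1/M$.

Let $J$ be the event that $(X_0,X_k)\notin\Gamma$ for some $1\le k\le\zeta$.
Decompose $J$ according to the last such $k$ and to $j=\zeta-k$. For measurable
$H\subseteq\Omega^2$,
\begin{align*}
&\P\bigl(J,\ (X_0,X_\zeta)\in H\bigr)\\
&\quad=\sum_{j\ge0}(1-p)^j\int_{\Gamma^c}
\P_y\bigl((x,X_i)\in\Gamma\text{ for }1\le i\le j,\ (x,X_j)\in H\bigr)\,\mu(dx,dy)\\
&\quad\le M\int\sum_{j\ge0}
\P\bigl((x,X_{-j})\notin\Gamma,\ (x,X_i)\in\Gamma\text{ for }-j<i\le0,\
(x,X_0)\in H\bigr)\,\pi(dx)\\
&\quad\le M\pi^2(H).
\end{align*}
Here $\P_y$ is the law of the chain started at $y$, and the last step holds
because the events in the sum are disjoint. The left-hand side is also at most
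$\mu(H)$. Hence $\P(J)\le q(2n,M)\le1/20$. Since $\P(\zeta\ge n)\ge1/2$,
\[
\P\bigl((X_0,X_k)\notin\Gamma\text{ for some }1\le k\le n\bigr)\le2/20.
\]
Approximate $\Gamma$ by a finite union of rectangles $\Gamma'$, in the measure
$\pi^2+\sum_{k\le n}\mathcal L(X_0,X_k)$. We can arrange that
$\pi^2(\Gamma')\le2/M$, and that the last probability is at most $3/20$ with
$\Gamma'$ in place of $\Gamma$.

Let $\Omega_0$ be the set of points of $\pi$-mass greater than $1/M$. On
$\Omega\times\Omega_0$ we have $\mu\le M\pi^2$, so $\pi(\Omega_0)\le1/20$.
Partition $\Omega\setminus\Omega_0$ into finitely many cells of mass at most
$1/M$, in such a way that $\Gamma'\cap(\Omega\setminus\Omega_0)^2$ is a union of
products of cells. Let $\Gamma''$ consist of $\Gamma'$, its transpose, and all
pairs of points lying in a common cell. Then $\pi^2(\Gamma'')\le5/M=m^{-2}$.
Define
\[
\cC=\{E:\ E\text{ is a union of at most $n$ cells and }E\times E\subseteq\Gamma''\}.
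\]
Every $E\in\cC$ has $\pi(E)\le1/m$.

Call $i\in\{1,\dots,n\}$ \emph{good} if $X_i\notin\Omega_0$ and
$(X_i,X_{i+k})\in\Gamma'$ for all $1\le k\le n$. Each $i$ is good with
probability at least $4/5$. The union of the cells of the good $X_i$ belongs to
$\cC$. Therefore $e_n(\cC)\ge4/5-1/m\ge1/2$.

For the iid sample, any two points in the same $E\in\cC$ form a pair in
$\Gamma''$. Hence
\[
V_k\le1+\#\{i<j\le k:(Z_i,Z_j)\in\Gamma''\}+k/m,
\]
which gives the first bound in (\ref{eq:V}). Also, $V_k$ is at most $n$ times the
largest discrepancy of a cell. The discrepancy of a cell of mass $a$ has fourth
moment at most $ka+3k^2a^2$. The sum of these bounds over the cells is at most
$k+3k^2/M$, which gives the second bound.

Finally, $\E V_k\le3$ for $k\le m$. If $k>m\ge n^4$, then
$\E V_k/\sqrt k\le n(2/m)^{1/4}\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
(a) A single set has $D_m(\{E\})\le\sqrt{\pi(E)}$. For $n\ge T$, the hypothesis
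with $m=\lfloor n/T\rfloor$ gives
\[
\E|N_n(E)-n\pi(E)|\le A\sqrt{2nT\pi(E)} .
\]
For $n<T$ the same bound follows from the triangle inequality. Markov's
inequality and Lemma~\ref{lem:gap} now show that $\trel\le CA^2T$.

Next take $m=\lceil49A^2\rceil$ and $n=mT$. If $q(2n,5m^2)\le1/20$, then
Lemma~\ref{lem:clique} gives a class with $1/2\le e_n(\cC)\le3A/\sqrt m\le3/7$,
which is impossible. Hence $q(2n,5m^2)>1/20$, and Lemma~\ref{lem:boost} yields
\[
\tavg\le C\bigl(n+\trel\log(10m^2)\bigr)\le CA^2\log(2A)\,T .
\]

(b) As before, $\trel\le CT$. Take $n=49T$ and $m=n^4$. The bound
$D_\infty(\cC)\le3$ in Lemma~\ref{lem:clique} again forces $q(2n,5m^2)>1/20$.
Lemma~\ref{lem:boost} then gives $\tavg\le CT\log(2T)$.
\end{proof}

\subsection{Proof of the Donsker characterization}

We use the following standard facts, stated for countable classes.
\begin{itemize}
\item[(i)] Suppose that $\F$ is $\pi$-Donsker. Then $\F$ is totally bounded for
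the distance $d(f,g)^2=\mathrm{Var}_\pi(f-g)$, and $r_1(\F)<\infty$. Moreover, the
classes $\F_\delta=\{f-g:f,g\in\F,\ d(f,g)<\delta\}$ satisfy
$\lim_{\delta\to0}\limsup_k\sqrt k\,r_k(\F_\delta)=0$ \cite[Section 2.3]{vdVW}.
\item[(ii)] Suppose that a sequence of processes in $\ell^\infty(\F)$ has
convergent finite-dimensional laws. Suppose also that for each $\eta>0$ there is a
finite partition of $\F$ such that, for all large $n$, the oscillation on every
part is at most $\eta$ with probability at least $1-\eta$. Then the sequence
converges weakly to a tight limit \cite[Theorems 1.5.4 and 1.5.6]{vdVW}.
\item[(iii)] For a stationary ergodic chain, $f=g-Pg$ with $g\in L^2(\pi)$ obeys
the central limit theorem \cite{GL}.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:donsker}]
(b)$\Rightarrow$(a). Since $I-P$ is invertible on $L_0^2$, the chain is ergodic.
By (iii) and the Cram\'er--Wold device, the finite-dimensional laws have centered
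Gaussian limits. Let $\F$ be $\pi$-Donsker and $\eta>0$. By (i), there are
$\delta>0$ and $B<\infty$ such that $\varphi(s)=\eta\sqrt s+Bs^{1/4}$ is an iid
bound for $\F_\delta$. Theorem~\ref{thm:main}(a) gives
\[
\limsup_{n\to\infty}\sqrt n\,e_n(\F_\delta)\le C\eta\sqrt\tau .
\]
Total boundedness and (ii) now show that $\F$ is Donsker for the chain.

(a)$\Rightarrow$(c). A single square-integrable function is a $\pi$-Donsker
class, which gives the first assertion in (c). Suppose that the law of
$(X_0,X_k)$ is singular for every $k\ge1$. Then $q(T,M)=0$ for all $T$ and $M$.
For each $n$, let $\cC_n$ be the class given by Lemma~\ref{lem:clique}, with a
large parameter $m$. Use the first bound in (\ref{eq:V}) for $k\le\sqrt m$ and
the second for $k>\sqrt m$. If $m$ is large enough, they give
\[
\E(V_k-1)_+\le2^{-n}\sqrt k\qquad\text{for all }k.
\]
Summing over $n>j$, we obtain
\[
\sqrt k\;r_k\Bigl(\bigcup_{n>j}\cC_n\Bigr)\le k^{-1/2}+2^{-j}.
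\]
Each $\cC_n$ is finite, so by (ii) the class $\cC=\bigcup_n\cC_n$ is
$\pi$-Donsker. Yet $e_n(\cC)\ge1/2$ for every $n$. As
$\nrm{\hat\pi_n-\pi}_\cC\le1$, this discrepancy does not tend to zero in
probability, which contradicts (a). This also proves the last assertion of the
theorem.

(c)$\Rightarrow$(b). The maps $f\mapsto\sqrt n\,\hat\pi_n(f)$ are continuous and
linear from $L_0^2$ to the space of random variables with convergence in
probability. By (c) they are pointwise bounded. The Banach--Steinhaus theorem
gives $L\ge1$ such that
\[
\P\bigl(\sqrt n\,|\hat\pi_n(f)|>L\nrm f_2\bigr)\le10^{-5}
\qquad\text{for all }n\text{ and }f\in L_0^2 .
\]
Taking $f=\one_E-\pi(E)$ and applying Lemma~\ref{lem:gap}, we get
$\trel<\infty$. The variable $\zeta_2$ takes each value $k\ge1$ with positive
probability, so non-singularity gives $q(2,1)>0$. By Lemma~\ref{lem:boost},
$\tavg<\infty$.
\end{proof}

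\subsection{The stationarity assumption}

Suppose that $X_0$ has density $h$ with respect to $\pi$. By the Cauchy--Schwarz
inequality, an event of stationary probability $p$ has probability at most
$\nrm h_2\sqrt p$ under this initial law. Theorem~\ref{thm:main}(b) therefore
remains valid with the right-hand side
\[
\sqrt2\,\nrm h_2\exp\bigl(-n\eps^2/(2C\tau)\bigr).
\]
Some restriction on the initial law is needed. The walk on $\N$ with a drift
towards the origin has $\tau<\infty$, but it can be started arbitrarily far from
the bulk of $\pi$.

\subsection{Auxiliary lemma}

\begin{lemma}\label{lem:conc}
Let $(\xi_j)$ be a stationary chain with the kernel $Q$ of Lemma~\ref{lem:w}. Let
$F=F(\xi_1,\dots,\xi_m)$ be measurable and $1$-Lipschitz for the Hamming metric.
Then $\E e^{\lambda(F-\E F)}\le e^{C_2\lambda^2m}$ for all $\lambda\in\R$, where
$C_2$ is universal.
\end{lemma}

\begin{proof}
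By Lemma~\ref{lem:w}, for $\pi$-almost every $x$,
\[
Qw(x)\le w(x)/4+2,\qquad\nrm{Q^k(x,\cdot)-\pi}_1\le4^{-k}w(x).
\]
Let $E=\{w\le8\}$, and let $\xi'$ be an independent copy of $\xi$. Put
\[
M_i=\E[F\mid\xi_1,\dots,\xi_i],
\qquad
g_i=\E\bigl[F(\xi_1,\dots,\xi_i,\xi'_{i+1},\dots,\xi'_m)\bigm|\xi\bigr].
\]
Then $|g_i-g_{i-1}|\le1$, and $M_i=g_i$ for $i=0$ and $i=m$.

Fix the first $i$ arguments of $F$, and replace the others one at a time by a
fixed point. This expresses $F$ as a constant plus a sum over $k\ge1$ of
functions that are bounded by $1$ and depend only on the coordinates
$i+k,\dots,m$. Hence $|M_i-g_i|\le\sum_{k\ge1}4^{-k}w(\xi_i)\le3$ when
$\xi_i\in E$.

Let $t_0=0$, and let $t_{j+1}$ be the minimum of $m$ and the first time after
$t_j$ at which the chain is in $E$. Then $t_m=m$, and the martingale increments
$d_j=M_{t_{j+1}}-M_{t_j}$ satisfy $|d_j|\le6+t_{j+1}-t_j$. We have $\pi(w)\le2$,
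$Qw\le4$ on $E$, and $Qw\le w/2$ outside $E$. Conditionally on the past at time
$t_j$, the event $t_{j+1}-t_j>k$ therefore has probability at most $2^{-k}$.

For $|\lambda|\le1/2$, the inequality $e^u\le1+u+u^2e^{|u|}$ now bounds the
conditional expectation of $e^{\lambda d_j}$ by $1+C\lambda^2$. Multiplying these
$m$ bounds proves the claim in this range. For $|\lambda|>1/2$, we have
$|\lambda(F-\E F)|\le|\lambda|m\le2\lambda^2m$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Ada} R.~Adamczak. A tail inequality for suprema of unbounded empirical
processes with applications to Markov chains. \emph{Electron. J. Probab.} 13
(2008), 1000--1034.

\bibitem{AN} T.~M. Adams and A.~B. Nobel. Uniform convergence of
Vapnik--Chervonenkis classes under ergodic sampling. \emph{Ann. Probab.} 38
(2010), 1345--1367.

\bibitem{AY} M.~A. Arcones and B.~Yu. Central limit theorems for empirical and
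$U$-processes of stationary mixing sequences. \emph{J. Theoret. Probab.} 7
(1994), 47--71.

\bibitem{BP} P.~Bertail and F.~Portier. Rademacher complexity for Markov chains:
applications to kernel smoothing and Metropolis--Hastings. \emph{Bernoulli} 25
(2019). arXiv:1806.02107.

\bibitem{Cha} S.~Chatterjee. Spectral gap of nonreversible Markov chains.
arXiv:2310.10876.

\bibitem{Chen} X.~Chen. Limit theorems for functionals of ergodic Markov chains
with general state space. \emph{Mem. Amer. Math. Soc.} 139 (1999), no.~664.

\bibitem{DM} N.~Deb and D.~Mukherjee. Trade-off between dependence and complexity
for nonparametric learning: an empirical process approach. arXiv:2401.08978.

\bibitem{DG} J.~Dedecker and S.~Gou\"ezel. Subgaussian concentration inequalities
for geometrically ergodic Markov chains. \emph{Electron. Commun. Probab.} 20
(2015). arXiv:1412.1794.

\bibitem{DDT} H.~Dehling, O.~Durieu and M.~Tusche. Approximating class approach
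for empirical processes of dependent sequences indexed by functions.
\emph{Bernoulli} 20 (2014), 1372--1403.

\bibitem{DMR} P.~Doukhan, P.~Massart and E.~Rio. Invariance principles for
absolutely regular empirical processes. \emph{Ann. Inst. H. Poincar\'e Probab.
Statist.} 31 (1995), 393--427.

\bibitem{SM} \emph{The empirical process of strongly mixing data.} Preprint,
arXiv:2612.26461, 2026.

\bibitem{GL} M.~I. Gordin and B.~A. Lif\v{s}ic. The central limit theorem for
stationary Markov processes. \emph{Dokl. Akad. Nauk SSSR} 239 (1978), 766--767.

\bibitem{Hav} A.~Havet, M.~Lerasle, E.~Moulines and E.~Vernet. A quantitative
McDiarmid's inequality for geometrically ergodic Markov chains. \emph{Electron.
Commun. Probab.} 25 (2020).

\bibitem{Ibr} I.~A. Ibragimov. A note on the central limit theorem for dependent
random variables. \emph{Theory Probab. Appl.} 20 (1975), 135--141.

\bibitem{Jer} D.~Jerison. A data-dependent DKW inequality for regenerative Markov
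chains. arXiv:2606.30866, 2026.

\bibitem{KW} A.~Kontorovich and R.~Weiss. Uniform Chernoff and
Dvoretzky--Kiefer--Wolfowitz-type inequalities for Markov chains and related
processes. \emph{J. Appl. Probab.} 51 (2014), 1100--1113. arXiv:1207.4678.

\bibitem{Lev} S.~Levental. Uniform limit theorems for Harris recurrent Markov
chains. \emph{Probab. Theory Related Fields} 80 (1988), 101--118.

\bibitem{ND} A.~Nobel and A.~Dembo. A note on uniform laws of averages for
dependent processes. \emph{Statist. Probab. Lett.} 17 (1993), 169--172.

\bibitem{Pau} D.~Paulin. Concentration inequalities for Markov chains by Marton
couplings and spectral methods. \emph{Electron. J. Probab.} 20 (2015).
arXiv:1212.2015.

\bibitem{PS} Y.~Peres and P.~Sousi. Mixing times are hitting times of large sets.
\emph{J. Theoret. Probab.} 28 (2015), 488--519.

\bibitem{Pis} G.~Pisier. Le th\'eor\`eme de la limite centrale et la loi du
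logarithme it\'er\'e dans les espaces de Banach. \emph{S\'eminaire
Maurey--Schwartz}, 1975--1976.

\bibitem{RR97} G.~O. Roberts and J.~S. Rosenthal. Geometric ergodicity and hybrid
Markov chains. \emph{Electron. Commun. Probab.} 2 (1997), 13--25.

\bibitem{RR08} G.~O. Roberts and J.~S. Rosenthal. Variance bounding Markov
chains. \emph{Ann. Appl. Probab.} 18 (2008), 1201--1214.

\bibitem{vdVW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and
Empirical Processes.} Springer, 1996.

\bibitem{WA} G.~Wolfer and P.~Alquier. Optimistic estimation of convergence in
Markov chains with the average-mixing time. arXiv:2402.10506.

\bibitem{Yu} B.~Yu. Rates of convergence for empirical processes of stationary
mixing sequences. \emph{Ann. Probab.} 22 (1994), 94--116.

\end{thebibliography}
\end{document}
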